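\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ReLU}{\mathrm{ReLU}}

\title{Global Convergence of Implicit Gradient Descent for Homogeneous Physics-Informed Neural Networks Beyond the Kernel Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global convergence proofs for physics-informed neural networks (PINNs) rely on scalings under which the network stays close to its linearization. In the mean-field scaling, where it does not, the general results for noiseless training assume that the trajectory has a limit. We remove both restrictions for two-layer networks whose neurons are homogeneous of degree greater than two, such as $\ReLU^r$ networks. From a Gaussian initialization of any fixed variance and at all sufficiently large finite widths, implicit gradient descent (IGD) converges linearly to zero training loss at every learning rate, and so does gradient flow. The theorem holds for all data and all distinct collocation points, needs no noise or regularization, and covers nonlinear equations such as Allen--Cahn and Navier--Stokes. The data are fitted in vanishing time by a vanishing fraction of the neurons. The proof combines gradient inequalities that are uniform in the width with a self-similar blow-up analysis of a single neuron.
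\end{abstract}

\section{Introduction}

A physics-informed neural network \cite{RPK} approximates the solution of a partial differential equation (PDE)
\begin{equation}\label{pde}
\mathcal F(x,u,\nabla u,\nabla^2u)=0\ \text{ in }\Omega\subset\R^d,\qquad
\mathcal B(x,u,\nabla u,\nabla^2u)=0\ \text{ on }\Gamma\subset\partial\Omega,
\end{equation}
by minimizing the squared residuals at finitely many collocation points. Time may be one of the coordinates. The objective is not convex, and the basic theoretical question is why a gradient method should find its global minimum.

Xu, Du, Kong, Shan, Huang and Li \cite{Xu} answered this question for implicit gradient descent (IGD), a linear parabolic equation, and a network of width $m$ with output factor $m^{-1/2}$. They proved that
\begin{equation}\label{xurate}
L(k)\le(1+\eta\lambda_0/2)^{-k}L(0),
\end{equation}
where $\eta$ is the learning rate, $\lambda_0$ is the least eigenvalue of a Gram matrix, and $m$ exceeds a threshold that grows with $\eta$. Their argument uses the neural tangent kernel (NTK) \cite{JGH,Du}. The Gram matrix hardly changes during training, so the network acts as a linear model with fixed features \cite{COB}.

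The usual reason to prefer a network to a linear model is that its features can adapt. They do so in the mean-field scaling, with output factor $m^{-1}$. There the NTK argument fails, and global convergence is a long-standing problem even for regression. The fundamental theorem of Chizat and Bach \cite{CB} says that \emph{if} the infinite-width trajectory converges, then its limit is optimal. We prove \eqref{xurate} in the mean-field scaling for neurons that are homogeneous of degree $p>2$, with no hypothesis on the trajectory.

\subsection{Contributions}

\begin{itemize}
\item We show that IGD converges linearly to a global minimizer of the PINN loss in the mean-field scaling (Theorem~\ref{main}). One finite width serves all learning rates. The data are arbitrary, the initial variance may be any positive number, and the PDE may be nonlinear. Gradient flow and small-step gradient descent converge as well (Corollary~\ref{flow}).

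\item We identify the mechanism. As $m\to\infty$, both the training time and the mean-square displacement of the neurons tend to zero, and the linearized network learns nothing. The whole fit comes from a vanishing fraction of very large neurons.

\item We prove two inequalities whose constants do not depend on the width (Lemmas~\ref{grad} and~\ref{log}). They control groups of neurons that diverge while their outputs cancel, which is the main obstacle in the absence of regularization.

\item The theorem also applies outside PDEs. For example, unmodified gradient flow finds an exact over-parameterized decomposition of every tensor of order at least three (Section~\ref{tensor}).
\end{itemize}

\subsection{Related Work}

\textbf{Gradient descent in the mean-field scaling:} The conditional theorem of \cite{CB} was developed further in \cite{Woj,PPP}. Unconditional results are known with added noise \cite{MMN}, for regularized nondegenerate problems with suitably unequal step sizes \cite{Chi}, for at most as many samples as input dimensions \cite{CVB}, and for orthogonal inputs \cite{BPF}. Rates for kernel discrepancy flows are obtained in \cite{CCCF}. From \cite{CB} we take the idea that homogeneity lets a well-aligned neuron grow and exposes a suboptimal state. That paper treats 2-homogeneous and partially 1-homogeneous neurons, whose gradients grow at most linearly. Our neurons lie outside this class, and we do not settle the convergence hypothesis within it.

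\textbf{PINNs:} IGD was proposed for PINNs in \cite{LCH}. Global convergence in kernel regimes is known for gradient descent \cite{GGN,Lyu}, IGD \cite{Xu}, Adam \cite{Gao} and second-order methods \cite{RSS}. For nonlinear equations, Zhao and Luo \cite{ZL} obtain convergence to critical points. Sirignano, Spiliopoulos and Cohen \cite{SSC} prove convergence to the solution of semilinear equations with bounded nonlinearity, for the population loss and clipped gradients. Their output factor is $m^{-\beta}$ with $\frac12<\beta<1$. We treat the empirical loss at $\beta=1$.

\textbf{Techniques:} Lemma~\ref{straight} is modelled on the result of Kurdyka, Mostowski and Parusi\'nski \cite{KMP} that length and chord of an analytic gradient trajectory are asymptotically equal. Lemma~\ref{blow} uses similarity variables, as in \cite{GK}, and Wa\.zewski's shooting method. The compactness argument in Lemma~\ref{limit} is standard for minimizing movements \cite{AGS}.

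\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $[m]=\{1,\dots,m\}$. A network of width $m$ is a tuple $\theta=(\theta_1,\dots,\theta_m)\in(\R^q)^m$, with norm $\|\theta\|^2=\frac1m\sum_j|\theta_j|^2$. Gradients in $\theta$ refer to this norm. The Jacobian of a map $\Phi$ is $\Phi'$. Positive constants $c,C$ may depend on the problem and the initial variance, but not on $m$, $\eta$ or time.

We call a set or map \emph{tame} if it is globally subanalytic \cite{DM}. Semialgebraic maps and analytic functions restricted to compact boxes are tame. Tameness is preserved by composition, differentiation and first-order definitions.

\section{Preliminaries}

Fix distinct points $x_1,\dots,x_{n_1}\in\Omega$ and $y_1,\dots,y_{n_2}\in\Gamma$. Let $Ju(x)$ be the vector of partial derivatives of $u$ of order at most two at $x$. The network and its loss are
\begin{equation}\label{loss}
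u(x;\theta)=\frac1m\sum_{j=1}^m\psi(x;\theta_j),\qquad
L(\theta)=\sum_{i=1}^{n_1}\frac{|\mathcal F(x_i,Ju(x_i))|^2}{2n_1}+\sum_{i=1}^{n_2}\frac{|\mathcal B(y_i,Ju(y_i))|^2}{2n_2}.
\end{equation}
With $\tilde x=(x,1)$, we consider three kinds of neurons:
\begin{itemize}
\item[(N1)] $\psi=a\,\ReLU^r(w^T\tilde x)$ with $z=(a,w)$ and an integer $r\ge5$. Both layers are trained.
\item[(N2)] $\psi=\ReLU^r(w^T\tilde x)-\ReLU^r(\hat w^T\tilde x)$ with $z=(w,\hat w)$ and $r\ge5$. This is a network with frozen outer weights, half of each sign.
\item[(N3)] $\psi=a|z|^2\sigma(w^T\tilde x/|z|)$ with $z=(a,w)$, where $\sigma$ is real analytic and not a polynomial. This is a weight-normalized form of tanh, logistic or softplus neurons.
\end{itemize}
Let $\Phi(z)\in\R^n$ collect the vectors $n_1^{-1/2}J\psi(x_i;z)$ and $n_2^{-1/2}J\psi(y_i;z)$. Then
\begin{equation}\label{abstractloss}
L(\theta)=\ell(F(\theta)),\qquad F(\theta)=\frac1m\sum_{j=1}^m\Phi(\theta_j),
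\end{equation}
for a function $\ell:\R^n\to[0,\infty)$. Our results hold for every loss of the form \eqref{abstractloss} that satisfies the following two assumptions.

\begin{assumption}\label{A1}
The map $\Phi:\R^q\to\R^n$ is tame and $C^2$, and $\Phi(tz)=t^p\Phi(z)$ for $t\ge0$, where $p>2$. For every $\xi\ne0$ there is $z$ with $\langle\xi,\Phi(z)\rangle<0$.
\end{assumption}

\begin{assumption}\label{A2}
The function $\ell\ge0$ is tame and $C^2$, and $|\nabla\ell|^2\ge2\kappa\ell$ for some $\kappa>0$.
\end{assumption}

Assumption~\ref{A2} concerns the equation alone. It requires neither convexity nor bounded sublevel sets.

\begin{lemma}\label{verify}
The neurons (N1), (N2) and (N3) satisfy Assumption~\ref{A1} with $p=r+1$, $r$ and $3$, respectively. If the scalar functions $\mathcal F(x_i,\cdot)$ and $\mathcal B(y_i,\cdot)$ are tame and $C^2$, with gradients of norm at least $\sqrt\kappa$, then Assumption~\ref{A2} holds.
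\end{lemma}

Fix $\alpha>0$ and let $\theta_1(0),\theta_2(0),\dots$ be independent with law $\mu_0=\mathcal N(0,\alpha^2I_q)$. The network of width $m$ starts from the first $m$ of them. Almost surely,
\begin{equation}\label{lln}
\frac1m\sum_{j=1}^m f(\theta_j(0))\to\int f\,d\mu_0\quad\text{for every continuous $f$ of polynomial growth.}
\end{equation}
We fix a realization satisfying \eqref{lln}, so that all arguments below are deterministic. As in \cite{LCH,Xu}, an \emph{IGD sequence} with learning rate $\eta>0$ is any sequence with
\begin{equation}\label{igd}
\theta(k+1)\in\operatorname*{argmin}_\theta\Big\{L(\theta)+\frac1{2\eta}\|\theta-\theta(k)\|^2\Big\}.
\end{equation}
We write $L(k)=L(\theta(k))$ and $\Delta_k=\theta(k+1)-\theta(k)$.

Put $\xi(\theta)=\nabla\ell(F(\theta))$. The $j$-th component of $\nabla L(\theta)$ is $\Phi'(\theta_j)^T\xi(\theta)$, so
\begin{equation}\label{gram}
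\|\nabla L(\theta)\|^2=\langle\xi,G(\theta)\xi\rangle,\qquad G(\theta)=\frac1m\sum_{j=1}^m\Phi'(\theta_j)\Phi'(\theta_j)^T.
\end{equation}
Finally, let $F_0=\int\Phi\,d\mu_0$, $G^\infty=\int\Phi'\Phi'^T\,d\mu_0$ and $\lambda_0=\lambda_{\min}(G^\infty)$. By \eqref{lln}, $L(0)\to\ell(F_0)$.

\section{Main Results}

Assumptions~\ref{A1} and~\ref{A2} are in force throughout, and the proofs are in the Appendix. We begin with the dynamics of one step.

\begin{lemma}\label{step}
Every IGD sequence satisfies $\Delta_k=-\eta\nabla L(\theta(k+1))$ and $\|\Delta_k\|^2\le2\eta(L(k)-L(k+1))$. In particular, $\sum_{i<k}\|\Delta_i\|\le\sqrt{2k\eta L(0)}$. Moreover,
\begin{equation}\label{nearest}
L(\theta)\le L(k+1)\quad\Longrightarrow\quad\|\theta-\theta(k)\|\ge\|\Delta_k\|.
\end{equation}
\end{lemma}

The Gram matrix need not stay close to $G^\infty$, since a few large neurons can make it arbitrarily large. A one-sided bound does hold.

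\begin{lemma}\label{gramlow}
We have $\lambda_0>0$. For every $\eps>0$ there is $\delta>0$ such that, for all large $m$, $\|\theta-\theta(0)\|\le\delta$ implies $G(\theta)\succeq(1-\eps)G^\infty$.
\end{lemma}

Let $\delta_0$ be the radius for $\eps=\frac12$, and let $c_0=\kappa\lambda_0$. Then, for large $m$,
\begin{equation}\label{PL}
\|\nabla L(\theta)\|^2\ge\tfrac{\lambda_0}2|\xi(\theta)|^2\ge c_0L(\theta)\qquad\text{whenever }\|\theta-\theta(0)\|\le\delta_0.
\end{equation}
We use the dual norms $|v|_G=\langle v,G^\infty v\rangle^{1/2}$ and $|v|_*=\langle v,(G^\infty)^{-1}v\rangle^{1/2}$.

\begin{lemma}\label{local}
For large $m$, if $\|\theta(k_0)-\theta(0)\|+2\sqrt{L(k_0)/c_0}<\delta_0$, then $\sum_{k\ge k_0}\|\Delta_k\|\le2\sqrt{L(k_0)/c_0}$.
\end{lemma}

NTK proofs amount to applying Lemma~\ref{local} with $k_0=0$. In our scaling $L(0)$, $c_0$ and $\delta_0$ are all of order one, so widening the network does not make this possible. We must show that the loss becomes small before the iterates leave the ball.

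To do so we separate the large neurons from the rest. For a network $\theta$ and a set $I\subset[m]$, define
\begin{equation}\label{split}
\zeta=\frac1m\sum_{j\notin I}\Phi(\theta_j)-F_0,\qquad M=\frac1m\sum_{j\in I}|\theta_j|^2.
\end{equation}
Since $p>2$, the neurons in $I$ can produce any output even when $M$ is tiny. The next two lemmas hold for all $m$, $\theta$ and $I$. In them, $L$, $\nabla L$ and $\xi$ are evaluated at $\theta$.

\begin{lemma}\label{grad}
Fix $L_+\in\R$ and put $D(\theta)=L_+-L(\theta)$. Let $\gamma>0$ be rational and let $\gamma'>\gamma$. There are $C,\delta>0$ such that, whenever $0<D<\delta$ and $|\zeta|_*<\delta$,
\begin{align}
D&\le C|\xi|_G|\zeta|_*+C\sqrt M\,\|\nabla L\|,\label{rough}\\
D&\le\gamma'|\xi|_G\max\{|\zeta|_*,D^\gamma\}+C\sqrt M\,\|\nabla L\|.\label{sharp}
\end{align}
\end{lemma}

\begin{lemma}\label{log}
For every $B$ there is $C$ such that, whenever $L,|\zeta|_*,M\le B$ and $\Lambda\ge1$,
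\begin{equation}\label{logineq}
\Big|\frac1m\sum_{j\in I}\langle\xi,\Phi(\theta_j)\rangle\log|\theta_j|\Big|
\le C\Lambda\Big(\sqrt M\,\|\nabla L\|+e^{-\Lambda}\big(1+|\xi|+\|\nabla L\|\big)\Big).
\end{equation}
Terms with $\theta_j=0$ are read as zero.
\end{lemma}

Without the logarithm, \eqref{logineq} would follow from Euler's identity and the Cauchy--Schwarz inequality. The lemma says that this unbounded weight costs almost nothing.

The difficult case of the main theorem is that of small learning rates. Consider IGD sequences with widths $m\to\infty$ and learning rates $\eta=\eta_m\to0$. Let $\theta^m(t)$ be the piecewise linear curve with $\theta^m(k\eta)=\theta(k)$. Let $P^m(t)$ be its length on $[0,t]$, and put $L^m(t)=L(\lceil t/\eta\rceil)$ and $\xi^m(t)=\xi(\theta(\lceil t/\eta\rceil))$. In statements involving a time $T$, the symbol $o(\cdot)$ refers to $T\downarrow0$ and does not depend on $m$.

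\begin{lemma}\label{limit}
There are $T_0>0$ and a subsequence along which, on $[0,T_0]$, $L^m\to\bar L$ pointwise, $P^m\to P$ uniformly, and $\xi^m\rightharpoonup\bar\xi$ weakly in $L^2$. With $L_+=\lim_{t\downarrow0}\bar L(t)$ and $\bar D(T)=L_+-\bar L(T)$,
\begin{equation}\label{lengths}
P(T)^2\le2T\bar D(T),\qquad\int_0^T|\bar\xi|_G\,dt\le(1+o(1))P(T).
\end{equation}
For almost every $z$, the solution of
\begin{equation}\label{ode}
\dot X_t=-\Phi'(X_t)^T\bar\xi(t),\qquad X_0=z,
\end{equation}
exists on $[0,T_0]$, and
\begin{equation}\label{energy}
\int\!\!\int_0^{T_0}|\dot X_t(z)|^2\,dt\,d\mu_0(z)<\infty.
\end{equation}
If $t_m\to t\in[0,T_0]$, the empirical law of the neurons of $\theta^m(t_m)$ converges weakly to $\mu_t=(X_t)_\#\mu_0$.
\end{lemma}

We will show that $L_+=0$ by deriving a contradiction from the following condition.

\medskip
\noindent\textbf{Condition 1:} In Lemma~\ref{limit}, $L_+>0$.
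\medskip

Under Condition 1, \eqref{PL} bounds the speed of $\theta^m$ from below at small times. Hence $P(T)\ge cT$ for small $T$, and $\bar D(T)>0$ by \eqref{lengths}. Define
\[
A(t)=\int_0^t\bar\xi,\qquad R=T^{-1/(4(p-2))},\qquad Z=e^R.
\]
Let $\mathcal U_m(T)$ be the set of networks within distance $\sqrt{2\eta L(0)}$ of some $\theta(k)$ with $k\eta\le T$. It contains $\theta(k)$ for all $k\le\lceil T/\eta\rceil$.

\begin{lemma}\label{tails}
Assume Condition 1. For all small $T$, all $m\ge m(T)$ and all $\theta\in\mathcal U_m(T)$, the splitting \eqref{split} with $I=\{j:|\theta_j|>2Z\}$ satisfies
\begin{equation}\label{tailbounds}
|\xi|_G\le(1+o(1))\|\nabla L\|,\qquad|\zeta|_*\le\max_{t\le T}|A(t)|_G+o(P(T)),\qquad\sqrt M=o(P(T)).
\end{equation}
\end{lemma}

The last estimate comes from Lemma~\ref{log}. It makes the terms with $M$ in Lemma~\ref{grad} negligible. The precise constant in \eqref{sharp} then forces the curve $A$ to be almost straight at some arbitrarily small scales.

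\begin{lemma}\label{straight}
Under Condition 1, there are times $T_i\downarrow0$ with $A(T_i)\ne0$ and
\begin{equation}\label{chord}
|A(T_i)|_G\Big/\int_0^{T_i}|\bar\xi|_G\,dt\longrightarrow1.
\end{equation}
\end{lemma}

At these scales, \eqref{ode} is close to a time change of the gradient flow of one fixed superquadratic potential. Well-aligned neurons then blow up. Since $\bar\xi$ is only measurable, they might form a null set. We show that the neurons near them nevertheless carry infinite energy.

\begin{lemma}\label{blow}
Let $\bar\xi\in L^1(0,T_0)$ satisfy \eqref{chord}, and suppose that the solution of \eqref{ode} exists on $[0,T_0]$ for almost every $z$. Then the integral in \eqref{energy} is infinite.
\end{lemma}

Thus Condition 1 is impossible, and Lemma~\ref{local} gives the main result.

\begin{theorem}\label{main}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\alpha>0$ be arbitrary. Almost surely, for every $\eps>0$ there is $m_0$ with the following property. For all $m\ge m_0$ and all $\eta>0$, every IGD sequence satisfies
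\begin{equation}\label{rate}
L(k)\le\Big(1+\frac{\eta\kappa\lambda_0}2\Big)^{-k}L(0)\qquad\text{for all }k\ge0,
\end{equation}
and $\theta(k)$ converges to a network with zero loss. Moreover,
\begin{equation}\label{fast}
\sum_{k\ge0}\|\Delta_k\|\le\eps,\qquad\text{and}\qquad L(k)\le\eps\ \text{ whenever }k\eta\ge\eps.
\end{equation}
\end{theorem}

In particular, the probability that these conclusions hold at width $m$ tends to one.

\begin{corollary}\label{flow}
Almost surely, for every $\eps>0$ and all large $m$, the gradient flow $\dot\theta=-\nabla L(\theta)$ has length at most $\eps$ and satisfies
\[
L(\theta(t))\le e^{-\kappa\lambda_0t/2}L(0)\quad(t\ge0),\qquad L(\theta(\eps))\le\eps.
\]
Explicit gradient descent also converges linearly to zero loss if its learning rate is below a threshold depending on the initial network.
\end{corollary}

\begin{remark}
For the linear equation of \cite{Xu}, one may let $\Phi$ list only the normalized PDE and boundary operators applied to $\psi$. Then $\kappa=1$, $G^\infty$ is the usual PINN Gram matrix, and \eqref{rate} is exactly \eqref{xurate}. Our width does not depend on $\eta$, but unlike that of \cite{Xu} it is not explicit. For $\eta$ bounded away from zero, the theorem follows easily from the exact minimization in \eqref{igd}. Its substance is the uniformity as $\eta\to0$. This yields Corollary~\ref{flow}, where no subproblem is solved.
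\end{remark}

\begin{remark}
The small displacement in \eqref{fast} does not mean that training is in a kernel regime. If $\ell(F_0)>0$, then $F$ changes by an amount bounded below during training. The linearization of $F$ at $\theta(0)$ changes by at most $C\eps$. So does $\frac1m\sum_j(\chi\Phi)(\theta_j)$, for each fixed compactly supported Lipschitz cutoff $\chi$. The fit is therefore produced by neurons whose norms tend to infinity with $m$, while all but a fraction $\eps$ of the neurons move by at most $\sqrt\eps$.
\end{remark}

\section{Applications}

\subsection{Poisson, Helmholtz and Allen--Cahn Equations}

The three equations tested numerically in \cite{Xu} have residuals
\[
-\Delta u-f,\qquad\Delta u+k^2u-f,\qquad-\Delta u+u^3-u-f,
\]
with boundary residual $u-g$. Each is a polynomial in $Ju$ with one partial derivative equal to $\pm1$. By Lemma~\ref{verify}, Theorem~\ref{main} applies with $\kappa=1$ for arbitrary $f$ and $g$. The same holds for any evolution equation $\partial_tu=\mathcal G(t,x,u,\nabla_xu,\nabla_x^2u)$ with $\mathcal G(t,x,\cdot)$ tame and $C^2$. Examples are Burgers' equation and viscous Hamilton--Jacobi equations with polynomial Hamiltonian.

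\subsection{Navier--Stokes Equations}

Use (N1) with a vector outer weight to represent the velocity $v$ and the pressure $\pi$, in at least two space dimensions. Assumption~\ref{A1} follows componentwise from Lemma~\ref{verify}. The interior residuals are
\[
\mathcal F_1=\partial_tv+(v\cdot\nabla)v-\nu\Delta v+\nabla\pi-f,\qquad\mathcal F_2=\operatorname{div}v.
\]
The gradient of $\frac12(|\mathcal F_1|^2+\mathcal F_2^2)$ with respect to $\partial_tv$ is $\mathcal F_1$. With respect to the spatial Jacobian of $v$ it is $\mathcal F_1v^T+\mathcal F_2\,\mathrm{Id}$. Applying this matrix to a unit vector orthogonal to $v$ shows that its norm is at least $|\mathcal F_2|$. Hence, with Dirichlet and initial conditions, Assumption~\ref{A2} holds with $\kappa=1$ for every viscosity $\nu$.

\subsection{Tensor Decomposition}\label{tensor}

Let $\mathcal T$ be any real tensor of order $p\ge3$. Take $\Phi(z_1,\dots,z_p)=z_1\otimes\cdots\otimes z_p$ and $\ell(F)=\frac12|F-\mathcal T|^2$. Both assumptions hold. By homogeneity, Corollary~\ref{flow} applies to gradient flow on a sum of $m$ rank-one tensors with Gaussian factors of scale $\alpha m^{-1/p}$. For large $m$, this flow converges to an exact decomposition of $\mathcal T$. Wang, Wu, Lee, Ma and Ge \cite{WWLMG} obtain approximate decompositions with an explicit width, using a modified algorithm that reinitializes components.

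\section{Conclusion and Discussion}

For neurons homogeneous of degree greater than two, IGD and gradient flow minimize the PINN loss globally in the mean-field scaling. No kernel approximation, noise, regularization or convergence hypothesis is needed.

The result has four limitations. The width is obtained by compactness and may be very large, since the argument uses the Gaussian tail. The theorem concerns the loss at a fixed set of collocation points and does not bound the error between them. The IGD subproblems are assumed to be solved exactly. Finally, Assumption~\ref{A1} excludes unnormalized tanh networks and, for second-order equations, $\ReLU^3$ and $\ReLU^4$. An effective width and a description of the interpolant selected by the large neurons are the natural next questions.

\section{Appendix}

\subsection{Proof of Lemma~\ref{verify}}
\begin{proof}
Homogeneity and tameness follow from the formulas. For (N1) and (N2), $\Phi$ involves at most two derivatives of $\ReLU^r$, so it is $C^2$ when $r\ge5$. For (N3), $\Phi$ is smooth away from the origin and 3-homogeneous, hence $C^2$.

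The range of $\Phi$ is symmetric under $\Phi\mapsto-\Phi$. It therefore suffices to show that $\langle\xi,\Phi\rangle\equiv0$ implies $\xi=0$. The vector $\xi$ defines a linear combination $\mathcal D$ of derivative evaluations at distinct points. By Hermite interpolation, $\xi=0$ if $\mathcal D$ annihilates all polynomials.

For (N1) and (N2), $\mathcal D$ annihilates $\ReLU^r(\omega^Tx+b)$ for all $\omega,b$. Integrating against $e^{-b}\,db$ gives $\mathcal De^{\omega^Tx}=0$, and differentiating at $\omega=0$ gives the claim. For (N3), $\mathcal D\sigma(\omega^Tx+b)=0$ whenever $|(\omega,b)|<1$. Differentiating at $\omega=0$ gives $\sigma^{(|\iota|)}(b)\,\mathcal Dx^\iota=0$ for every multi-index $\iota$. No derivative of $\sigma$ vanishes identically on $(-1,1)$, so the claim follows again.

Finally, the terms of $\ell$ depend on disjoint blocks of coordinates. The gradient of an interior term is $n_1^{-1/2}\mathcal F\nabla\mathcal F$, whose squared norm is at least $\kappa\mathcal F^2/n_1$. The boundary terms are treated in the same way, and summing gives $|\nabla\ell|^2\ge2\kappa\ell$.
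\end{proof}

\subsection{Proofs of Lemmas~\ref{step}, \ref{gramlow} and~\ref{local}}
\begin{proof}[Proof of Lemma~\ref{step}]
The identity is the first-order condition in \eqref{igd}. Comparing the minimizer with $\theta(k)$ gives the bound on $\|\Delta_k\|^2$, and the Cauchy--Schwarz inequality gives the bound on the sum. Comparing the minimizer with $\theta$ gives \eqref{nearest}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{gramlow}]
If $\langle\xi,G^\infty\xi\rangle=0$, then $\langle\xi,\Phi\rangle$ is constant, hence zero, and so $\xi=0$. Choose a compactly supported Lipschitz function $0\le\chi\le1$ with $\int\chi\Phi'\Phi'^Td\mu_0\succeq(1-\eps/2)G^\infty$. We have $G(\theta)\succeq\frac1m\sum_j(\chi\Phi'\Phi'^T)(\theta_j)$. The right side is Lipschitz in $\theta$ uniformly in $m$, and at $\theta(0)$ it converges by \eqref{lln}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{local}]
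Suppose the hypothesis holds at step $k$. If $L(k)=0$, the sequence is constant from then on. Otherwise follow the steepest descent curve of $L$ from $\theta(k)$ at unit speed. By \eqref{PL}, $\sqrt L$ decreases at rate at least $\sqrt{c_0}/2$ while the curve is in the ball of radius $\delta_0$. By the hypothesis, the curve reaches $L=0$ before leaving the ball. Applying \eqref{nearest} at the point where it reaches the level $L(k+1)$ gives
\[
\|\Delta_k\|\le\frac2{\sqrt{c_0}}\big(\sqrt{L(k)}-\sqrt{L(k+1)}\big).
\]
Hence the hypothesis holds at step $k+1$. Summing over $k\ge k_0$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{grad}}

We use three standard facts about tame sets and functions \cite{DM}.
\begin{itemize}
\item[(T1)] A tame family of nonempty sets, indexed by $\eps\in(0,1)$, has a tame selection.
\item[(T2)] A tame function $f$ on $(0,1)$ either vanishes near $0$, or is $C^1$ near $0$ and satisfies $f\sim c\eps^\nu$ and $\eps f'=(\nu+o(1))f$ as $\eps\downarrow0$, with $c\ne0$ and $\nu\in\mathbb Q$.
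\item[(T3)] A tame $C^1$ function on a sphere has finitely many critical values.
\end{itemize}

\begin{proof}
\emph{Reduction to a bounded number of neurons.} Put $V(z)=\langle\xi,\Phi(z)\rangle$ with $\xi=\xi(\theta)$. Apply Carath\'eodory's theorem for cones to
\[
\frac1m\sum_{j\in I}\Big(\Phi(\theta_j),\ |\theta_j|^2,\ |\nabla V(\theta_j)|^2,\ V(\theta_j)\log|\theta_j|\Big)\in\R^{n+3}.
\]
The same vector is obtained from $N\le n+3$ nonzero neurons $z_i$ with weights $c_i>0$ in place of $1/m$. Set
\[
\vartheta_i=c_i^{1/p}z_i,\qquad M_i=c_i|z_i|^2,\qquad g_i=\sqrt{c_i}\,|\nabla V(z_i)|.
\]
Then $\sum M_i=M$ and $\sum g_i^2\le\|\nabla L\|^2$. By homogeneity, $|\vartheta_i||\nabla V(\vartheta_i)|=\sqrt{M_i}\,g_i$, and
\begin{equation}\label{reduced}
F(\theta)=F_0+\zeta+\sum_{i=1}^N\Phi(\vartheta_i),\qquad
S:=\sum_{i=1}^N|\vartheta_i||\nabla V(\vartheta_i)|\le\sqrt M\,\|\nabla L\|.
\end{equation}
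Through the first identity, $L$, $D$, $\xi$ and $S$ are tame functions of $(\zeta,\vartheta)\in\R^n\times(\R^q)^N$. It suffices to prove \eqref{rough} and \eqref{sharp} for these functions, for each $N\le n+3$, with $S$ in place of $\sqrt M\|\nabla L\|$.

\emph{Curve selection.} Suppose one of the two inequalities fails for every choice $C=1/\eps$, $\delta=\eps$. By (T1), there is a tame curve $\eps\mapsto(\zeta,\vartheta)$ of counterexamples, along which $0<D<\eps$ and $|\zeta|_*<\eps$. Write $\partial=\eps\,d/d\eps$. By (T2), $D\sim c\eps^\nu$ with $\nu>0$, and $|\partial\vartheta_i|=O(|\vartheta_i|)$ and $|\partial\zeta|=O(|\zeta|)$. In both cases $S\le\eps D$. The chain rule therefore gives
\begin{equation}\label{chain}
(\nu+o(1))D=\partial D=-\langle\xi,\partial\zeta\rangle-\sum_i\langle\nabla V(\vartheta_i),\partial\vartheta_i\rangle\le|\xi|_G|\partial\zeta|_*+o(D).
\end{equation}
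If \eqref{rough} fails, then $|\xi|_G|\zeta|_*\le\eps D$. The right side of \eqref{chain} is then $o(D)$, a contradiction.

Suppose \eqref{sharp} fails. Either $\zeta\equiv0$ near $0$, or $\zeta=\eps^{\nu'}(v+o(1))$ and $\partial\zeta=\eps^{\nu'}(\nu'v+o(1))$ with $v\ne0$ and $\nu'>0$. If $\nu'\le\gamma\nu$, then $|\partial\zeta|_*\le(\gamma\nu+o(1))|\zeta|_*$. If $\nu'>\gamma\nu$, then $|\partial\zeta|_*=o(D^\gamma)$. In every case,
\[
|\xi|_G|\partial\zeta|_*\le(\gamma\nu+o(1))\,|\xi|_G\max\{|\zeta|_*,D^\gamma\}\le\Big(\frac{\gamma}{\gamma'}\nu+o(1)\Big)D.
\]
Since $\gamma<\gamma'$, this contradicts \eqref{chain}.
\end{proof}

\subsection{Proof of Lemma~\ref{log}}

We use two consequences of resolution of singularities \cite[Theorem 0.1 and Corollary 4.9]{BM}.
\begin{itemize}
\item[(R1)] A compact subanalytic set is the image of a compact real analytic manifold under an analytic map.
\item[(R2)] Let $f$ be analytic on a compact real analytic manifold and not identically zero on any component. There is an analytic surjection $\varphi$ onto this manifold from another compact analytic manifold such that $f\circ\varphi$ is, in suitable coordinates near each point, a monomial times a nonvanishing analytic function.
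\end{itemize}

\begin{proof}
\emph{A bounded number of neurons.} Keep the notation of \eqref{reduced}. We first show that
\begin{equation}\label{logfinite}
\Big|\sum_{i=1}^NV(\vartheta_i)\log|\vartheta_i|\Big|\le C\Lambda\big(S+(1+|\xi|)e^{-\Lambda}\big).
\end{equation}
Write $\vartheta_i=\frac{t_i}{1-t_i}\omega_i$ with $t_i\in(0,1)$ and $|\omega_i|=1$. Let $\mathcal X$ be the set of all tuples $((t_i,\omega_i)_{i\le N},\zeta,L)$ of this kind with $|\zeta|_*\le B$, $L\le B$ and
\begin{equation}\label{constraint}
L=\ell\Big(F_0+\zeta+\sum_i\Phi(\vartheta_i)\Big).
\end{equation}
This set is bounded and tame, so its closure is compact and subanalytic. Let $f=\prod_it_i(1-t_i)$. Every point of the closure with $f\ne0$ lies in $\mathcal X$.

Apply (R1) to the closure, discard the components on which $f\equiv0$, and apply (R2). An analytic factor of a monomial is locally a monomial times a nonvanishing function. By compactness, $\mathcal X$ is therefore covered by the images of finitely many coordinate boxes, with coordinates $|s_l|<1$, that have the following properties. The functions $\omega_i,\zeta,L$ have bounded first derivatives in $s$. On the open set $\{f\ne0\}$, \eqref{constraint} holds and
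\[
\log|\vartheta_i|=\sum_l\nu_{il}\log|s_l|+h_i(s).
\]
Here $\nu_{il}\in\mathbb Z$, the functions $h_i$ are bounded with bounded first derivatives, and the sum is over the coordinates that occur in the monomial of $f$.

Take a point $s$ that maps to the given point of $\mathcal X$, and consider the tangent vector
\[
\partial=\sum_{l:\ 0<|s_l|<e^{-\Lambda}}s_l\log|s_l|\,\frac{\partial}{\partial s_l}.
\]
Its coefficients are at most $\Lambda e^{-\Lambda}$ in absolute value. Hence $\partial\omega_i$, $\partial\zeta$, $\partial L$ and $\partial h_i$ are $O(\Lambda e^{-\Lambda})$. The omitted nonzero coordinates have $|\log|s_l||\le\Lambda$, so $\partial\log|\vartheta_i|=\log|\vartheta_i|+O(\Lambda)$. Thus
\[
\partial\vartheta_i=\vartheta_i\log|\vartheta_i|+O(\Lambda|\vartheta_i|).
\]
Differentiating \eqref{constraint} and using Euler's identity $\langle\nabla V(z),z\rangle=pV(z)$ gives
\[
\partial L=\langle\xi,\partial\zeta\rangle+p\sum_iV(\vartheta_i)\log|\vartheta_i|+O(\Lambda S).
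\]
This proves \eqref{logfinite}.

\emph{Arbitrary width.} The sum in \eqref{logineq} equals $\sum_ic_iV(z_i)\log|z_i|=\sum_iV(\vartheta_i)\log|z_i|$, and
\[
(p-2)\log|z_i|=p\log|\vartheta_i|-\log M_i.
\]
The contribution of the first term is bounded by \eqref{logfinite} and \eqref{reduced}. For the second, $p|V(\vartheta_i)|\le\sqrt{M_i}\,g_i$. Since $M_i\le B$, distinguishing $M_i\ge e^{-2\Lambda}$ from $M_i<e^{-2\Lambda}$ gives $\sqrt{M_i}\,|\log M_i|\le C\Lambda(\sqrt{M_i}+e^{-\Lambda})$. Hence
\[
\sum_i|V(\vartheta_i)\log M_i|\le C\Lambda\big(\sqrt M+e^{-\Lambda}\big)\|\nabla L\|.
\]
Dividing by $p-2>0$ proves \eqref{logineq}.
\end{proof}

\subsection{Proof of Lemma~\ref{limit}}
\begin{proof}
By Lemma~\ref{step}, $\int_0^\infty\|\dot\theta^m\|^2dt\le2L(0)\le C$. Choose $T_0$ so that, for large $m$, $\theta^m$ stays in the ball of \eqref{PL} up to time $2T_0$. On $(k\eta,(k+1)\eta)$ we have $\|\dot\theta^m\|=\|\nabla L(\theta(k+1))\|$. Thus $\xi^m$ is bounded in $L^2(0,T_0)$ by \eqref{PL}. The functions $P^m$ are uniformly H\"older, and the functions $L^m$ are monotone and bounded. Weak compactness and the theorems of Arzel\`a--Ascoli and Helly give the subsequence.

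For $0<t<T$, Lemma~\ref{step} and the Cauchy--Schwarz inequality give $(P(T)-P(t))^2\le2T(\bar L(t)-\bar L(T))$ in the limit. Letting $t\downarrow0$ gives the first bound in \eqref{lengths}. By \eqref{gram} and Lemma~\ref{gramlow}, $|\xi^m|_G\le(1+o(1))\|\dot\theta^m\|$ on $[0,T]$ for large $m$. The second bound follows by weak lower semicontinuity.

Let $\Pi^m$ be the uniform measure on the $m$ paths $\theta^m_j(\cdot)\in C([0,2T_0];\R^q)$. The laws of their initial values converge to $\mu_0$, and their mean energy $\int|\dot\omega|^2dt$ is bounded. Hence $\Pi^m$ is tight. A further subsequence converges to a measure $\Pi$, which has finite mean energy by lower semicontinuity. By Skorokhod's theorem, there are random paths $\omega^m\sim\Pi^m$ and $\omega\sim\Pi$ with $\omega^m\to\omega$ uniformly, almost surely. For $t\le T_0$,
\[
\omega^m(t)=\omega^m(0)-\int_0^t\Phi'\big(\omega^m(\eta\lceil s/\eta\rceil)\big)^T\xi^m(s)\,ds.
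\]
The first factor in the integral converges uniformly and the second weakly, so $\omega$ solves \eqref{ode}. Solutions are unique because $\Phi'$ is locally Lipschitz. Hence $\omega(t)=X_t(\omega(0))$ with $\omega(0)\sim\mu_0$, which proves the remaining claims.
\end{proof}

\subsection{Proof of Lemma~\ref{tails}}
\begin{proof}
The first bound follows from \eqref{gram} and Lemma~\ref{gramlow}, since $\|\theta-\theta(0)\|\le C\sqrt T$ on $\mathcal U_m(T)$ for large $m$. Put $\Lambda=\sqrt R$. Because $R$ is a negative power of $T$ and $P(T)\ge cT$, both $e^{-\Lambda}$ and $Z^pe^{-cR^2}$ are $o(P(T))$.

\emph{Neurons of moderate size.} By \eqref{lengths}, $\int_0^T|\bar\xi|\le CP(T)\le C\sqrt T$, while $R^{p-2}\sqrt T\to0$. A continuity argument in \eqref{ode} shows that, for $|z|\le R$ and $t\le T$,
\[
|X_t(z)-z|\le C|z|^{p-1}P(T)\le|z|.
\]
Integrating $\frac d{dt}\Phi(X_t)=-\Phi'(X_t)\Phi'(X_t)^T\bar\xi$ then gives
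\[
\Phi(X_t(z))=\Phi(z)-\Phi'(z)\Phi'(z)^TA(t)+O\big(|z|^{3p-4}P(T)^2\big).
\]
Since $2R<Z$, we also have $\mu_t(|z|\ge Z)\le\mu_0(|z|>R)\le e^{-2cR^2}$. Let $0\le\chi\le1$ be continuous, equal to one for $|z|\le Z$ and to zero for $|z|\ge2Z$. It follows that
\[
\int\chi\Phi\,d\mu_t=F_0-G^\infty A(t)+o(P(T))\qquad\text{uniformly in }t\le T.
\]
By Lemma~\ref{limit} and $\eta\to0$, every sequence of networks in $\mathcal U_m(T)$ has a subsequence whose empirical laws converge weakly to some $\mu_t$ with $t\le T$. For $Z'\in\{Z,2Z\}$, the function $\Phi1_{|z|\le Z'}$ differs from $\chi\Phi$ by at most $CZ^p1_{|z|\ge Z}$. Therefore, for large $m$ and all $\theta\in\mathcal U_m(T)$,
\begin{equation}\label{bulk}
\frac{\#\{j:|\theta_j|\ge Z\}}m\le e^{-cR^2},\qquad
\Big|\frac1m\sum_{|\theta_j|\le Z'}\Phi(\theta_j)-F_0\Big|_*\le\max_{t\le T}|A(t)|_G+o(P(T)).
\end{equation}
With $Z'=2Z$, this is the second bound in \eqref{tailbounds}.

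\emph{Large neurons.} Define
\[
h(z)=\int_Z^{\max\{|z|,Z\}}s\log s\,ds,\qquad H_k=\frac1m\sum_jh(\theta_j(k)),\qquad Q_k=\Big(\frac{H_k}R+e^{-2\Lambda}\Big)^{1/2}.
\]
For $|z|\ge2Z$ we have $h(z)\ge\frac38R|z|^2$. By \eqref{bulk}, for small $T$ and $k\le\lceil T/\eta\rceil$,
\begin{equation}\label{MQ}
\frac1m\sum_{|\theta_j(k)|>Z}|\theta_j(k)|^2\le4Z^2e^{-cR^2}+\frac{3H_k}R\le3Q_k^2.
\end{equation}
The function $h$ is convex, with subgradient $z\log|z|\,1_{|z|>Z}$. Let $k+1\le\lceil T/\eta\rceil$ and write $\theta=\theta(k+1)$. Convexity, the implicit equation in Lemma~\ref{step} and Euler's identity give
\[
H_{k+1}-H_k\le-\frac{\eta p}m\sum_{|\theta_j|>Z}\langle\xi(\theta),\Phi(\theta_j)\rangle\log|\theta_j|.
\]
Apply Lemma~\ref{log} with $I=\{j:|\theta_j|>Z\}$. Its hypotheses hold with $B$ independent of $T$ and $m$, by \eqref{bulk} and the bounds on $L$ and $\|\theta\|$. Also $L(\theta)\ge L_+/2$ for small $T$ and large $m$, so \eqref{PL} gives $1+|\xi|\le C\|\nabla L\|$. Using $\eta\|\nabla L(\theta)\|=\|\Delta_k\|$ and \eqref{MQ}, we obtain
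\[
Q_{k+1}^2-Q_k^2\le\frac{C\Lambda}R\|\Delta_k\|\,Q_{k+1},\qquad\text{hence}\qquad Q_{k+1}-Q_k\le\frac C\Lambda\|\Delta_k\|.
\]
By \eqref{lln} and the Gaussian tail, $Q_0\le2e^{-\Lambda}$ for large $m$. Summing gives
\[
Q_k\le2e^{-\Lambda}+CP(T)/\Lambda=o(P(T)).
\]
Finally, $|z'|1_{|z'|>2Z}\le|z|1_{|z|>Z}+2|z'-z|$ for all $z,z'$. For $\theta\in\mathcal U_m(T)$ this gives $\sqrt M\le\sqrt3\,Q_k+2\sqrt{2\eta L(0)}$ for some $k\le T/\eta$. The third bound follows.
\end{proof}

\subsection{Proof of Lemma~\ref{straight}}
\begin{proof}
Let $D(\theta)=L_+-L(\theta)$. Call $\beta>0$ \emph{admissible} if, for all small $T$ and all $m\ge m(T)$,
\begin{equation}\label{slope}
D(\theta)\le\beta P(T)\|\nabla L(\theta)\|\qquad\text{whenever }\theta\in\mathcal U_m(T)\text{ and }0<D(\theta)\le2\bar D(T).
\end{equation}

\emph{Step 1: if $\beta$ is admissible, then $P(t)\ge c\bar D(t)^\beta$ for small $t$.} Fix $0<t<T$ with $T$ small, and write $D_k=D(\theta(k))$. For large $m$ we have $0<D_k\le2\bar D(T)$ whenever $\lceil t/\eta\rceil\le k\le\lceil T/\eta\rceil$.

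For such $k<\lceil T/\eta\rceil$, follow the steepest descent curve of $L$ from $\theta(k)$ at unit speed. Until its length reaches $\|\Delta_k\|$, the curve stays in $\mathcal U_m(T)$, and $D_k\le D<D_{k+1}$ along it by \eqref{nearest}. By \eqref{slope}, the gradient stays away from zero and $\log D$ increases at rate at least $1/(\beta P(T))$. Hence $\|\Delta_k\|\le\beta P(T)\log(D_{k+1}/D_k)$. Summing over $k$ and letting $m\to\infty$ gives
\[
1-\frac{P(t)}{P(T)}\le\beta\log\frac{\bar D(T)}{\bar D(t)}.
\]
Since $P$ is continuous and positive, we can divide $[t,T]$ into $K$ intervals on each of which $P$ grows by the same factor. Add the corresponding inequalities and let $K\to\infty$. This yields $\log(P(T)/P(t))\le\beta\log(\bar D(T)/\bar D(t))$. Fixing $T$ proves the claim.

\emph{Step 2: a critical exponent.} Recall that $\bar D(T)\to0$, and define
\[
\gamma_0=\inf\{\gamma>0:\ P(T)\ge\bar D(T)^\gamma\text{ for all small }T\}.
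\]
By Step 1, every admissible $\beta$ is at least $\gamma_0$. By \eqref{lengths}, $\gamma_0\ge\frac12$ and $\max_{t\le T}|A(t)|_G\le2P(T)$ for small $T$. Inserting \eqref{tailbounds} into \eqref{rough} therefore shows that some $\beta$ is admissible. Hence $0<\gamma_0<\infty$.

\emph{Step 3: the chord is as long as the path.} Suppose that $|A(T)|_G\le(1-\eps)P(T)$ for some $\eps\in(0,1)$ and all small $T$. Choose a rational $\gamma>\gamma_0$ and $\gamma'>\gamma$ with $\gamma'(1-\eps/2)<\gamma_0$. Then $\bar D(T)^\gamma=o(P(T))$. As $P$ is nondecreasing, \eqref{sharp} and \eqref{tailbounds} give
\[
D(\theta)\le\big(\gamma'(1-\eps)+o(1)\big)P(T)\|\nabla L(\theta)\|
\]
for the networks in \eqref{slope}. So $\gamma'(1-\eps/2)$ is admissible, which contradicts Step 2.

Thus $\limsup_{T\downarrow0}|A(T)|_G/P(T)\ge1$. Together with $|A(T)|_G\le\int_0^T|\bar\xi|_G\le(1+o(1))P(T)$, this proves \eqref{chord}.
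\end{proof}

\subsection{Proof of Lemma~\ref{blow}}
\begin{proof}
\emph{Step 1: choice of a blow-up time.} Put $\tau(t)=\int_0^t|\bar\xi|_G$, and let $t(\tau)$ be the first time at which this function equals $\tau$. Write $A=\tilde A\circ\tau$, where $|\tilde A'|_G=1$ almost everywhere. Then $X_t=\tilde X_{\tau(t)}$, where $\tilde X'=-\Phi'(\tilde X)^T\tilde A'$.

We may assume that $v_i=A(T_i)/|A(T_i)|_G$ converges to some $v\ne0$. By \eqref{chord},
\[
\int_0^{\tau(T_i)}|\tilde A'-v_i|_G^2\,d\tau=2\tau(T_i)-2|A(T_i)|_G=o(\tau(T_i)).
\]
So the mean of $|\tilde A'-v|$ over $[0,\tau(T_i)]$ tends to zero.

Let $\delta>0$ be a small number, depending only on $\Phi$ and $v$, to be fixed below. There are $\tau_*>0$ and $C_*$ such that
\begin{equation}\label{good}
\int_{\tau_*-h}^{\tau_*}|\tilde A'-v|\le\delta h,\qquad t(\tau_*)-t(\tau_*-h)\le C_*h\qquad(0<h\le\tau_*).
\end{equation}
Indeed, for large $i$, the weak-type Hardy--Littlewood maximal inequality gives the first property on a subset of $(0,\tau(T_i))$ of positive measure. The second holds wherever the monotone function $t(\cdot)$ is differentiable, which is almost everywhere.

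\emph{Step 2: similarity variables.} Let $b=1/(p-2)$, and set
\[
Y(s)=(\tau_*e^{-s})^b\,\tilde X_{\tau_*(1-e^{-s})},\qquad U=-\langle v,\Phi\rangle,\qquad W(Y)=U(Y)-\tfrac b2|Y|^2.
\]
Since $b(p-1)=b+1$, homogeneity and \eqref{good} give
\begin{equation}\label{sim}
Y'=\nabla W(Y)+\Phi'(Y)^TE(s),\qquad\int_j^{j+1}|E(s)|\,ds\le3\delta\quad(j=0,1,\dots),
\end{equation}
where $E(s)=v-\tilde A'(\tau_*(1-e^{-s}))$.

By Assumption~\ref{A1}, $U_0=\max_{|\omega|=1}U(\omega)$ is positive. Define $\rho_0$ by $pU_0\rho_0^{p-2}=b$, and let
\[
\mathcal K=\{\rho_0\omega:\ |\omega|=1,\ U(\omega)=U_0\}.
\]
The function $U-U_0|\cdot|^p$ is nonpositive and vanishes on $\mathcal K$. Hence, on $\mathcal K$, we have $\nabla W=0$ and
\[
\nabla^2W\preceq\big(p(p-1)U_0\rho_0^{p-2}-b\big)\mathrm{Id}=\mathrm{Id}.
\]
Fix $\beta>0$ such that $\nabla^2W\preceq(1+b/2)\mathrm{Id}$ within distance $2\beta$ of $\mathcal K$, and such that $\rho_0-2\beta>e^{-b}(\rho_0+2\beta)$.

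\emph{Step 3: shooting.} For $E=0$, equation \eqref{sim} reads, in polar coordinates $Y=\rho\omega$,
\[
\rho'=\rho\big(pU(\omega)\rho^{p-2}-b\big),\qquad\omega'=\rho^{p-2}\nabla_{\mathbb S}U(\omega),
\]
where $\nabla_{\mathbb S}$ is the gradient on the unit sphere. Consider the compact set
\[
\mathcal Q=\{\rho\omega:\ |\rho-\rho_0|\le\beta',\ U(\omega)\ge U_1\}.
\]
Choose $\beta'>0$ small, and then choose $U_1<U_0$ close to $U_0$, so that three properties hold. Unforced orbits from $\mathcal Q$ stay within $\beta/2$ of $\mathcal K$ for unit time. We have $pU_1(\rho_0+\beta')^{p-2}>b$. The number $U_1$ is not a critical value of $U$ on the sphere, which is possible by (T3).

The unforced time-one map sends $\mathcal Q$ into $\{U(\omega)>U_1\}$. It sends the inner face $\{\rho=\rho_0-\beta'\}$ of $\mathcal Q$ into $\{\rho<\rho_0-\beta'\}$, and the outer face into $\{\rho>\rho_0+\beta'\}$. By Gr\"onwall's inequality, the forced flow on each interval $[j,j+1]$ differs from the unforced one by $O(\delta)$, uniformly on $\mathcal Q$ and in $j$. For small $\delta$ it therefore has the same mapping properties, and its orbits from $\mathcal Q$ stay within $\beta$ of $\mathcal K$ for unit time.

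Consequently, each forced time-one map sends a path in $\mathcal Q$ joining the two faces to a path that contains a subpath of the same kind. Start with the radial segment in any direction $\omega$ with $U(\omega)>U_1$. We obtain nested compact subsegments, and hence a point $Y_\omega$ whose orbit lies in $\mathcal Q$ at all integer times. This orbit stays within $\beta$ of $\mathcal K$ for all $s\ge0$.

\emph{Step 4: the energy of nearby orbits.} Let $\Theta(s)$ be the difference between another solution of \eqref{sim} and the orbit of $Y_\omega$. As long as $|\Theta|\le\beta$,
\[
|\Theta|'\le\big(1+b/2+C|E(s)|\big)|\Theta|.
\]
Take $\delta$ so small that also $3C\delta\le b/2$. For an integer $K\ge1$, any solution starting within $\beta e^{-(1+b)K}$ of $Y_\omega$ then stays within $2\beta$ of $\mathcal K$ on $[0,K]$.

Let $\mathcal E_K$ be the set of initial values $z=\tau_*^{-b}Y(0)$ whose solutions stay within $2\beta$ of $\mathcal K$ on $[0,K]$. These sets lie in a fixed annulus, where the density of $\mu_0$ is bounded below. Each ray with $U(\omega)>U_1$ meets $\mathcal E_K$ in a set containing an interval of length $ce^{-(1+b)K}$. These directions form a nonempty open set, so integration in polar coordinates gives
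\[
\mu_0(\mathcal E_K)\ge ce^{-(1+b)K}.
\]
For $z\in\mathcal E_K$, the choice of $\beta$ shows that $|X|$ increases by at least $ce^{bK}$ between $s=K-1$ and $s=K$. By \eqref{good}, this takes at most $Ce^{-K}$ units of the original time. The Cauchy--Schwarz inequality gives $\int|\dot X_t|^2dt\ge ce^{(1+2b)K}$. The integral in \eqref{energy} is thus at least $ce^{bK}$, with $c$ independent of $K$. Letting $K\to\infty$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
\begin{proof}
Suppose the conclusion fails for some $\eps$, along widths $m\to\infty$ with learning rates $\eta_m$ and corresponding IGD sequences. We find a subsequence and indices $k_m\ge1$ with
\begin{equation}\label{km}
L(k_m)\to0,\qquad\sum_{k<k_m}\|\Delta_k\|\to0,\qquad(k_m-1)\eta_m\to0.
\end{equation}
After passing to a subsequence, one of the following two cases holds.

\emph{Case 1: $\eta_m\to0$.} Take the subsequence of Lemma~\ref{limit}. If $L_+>0$, Lemmas~\ref{straight} and~\ref{blow} contradict \eqref{energy}. So $L_+=0$, and a diagonal argument gives $t_m\downarrow0$ with $L^m(t_m)\to0$. By Lemma~\ref{step}, $k_m=\lceil t_m/\eta_m\rceil$ satisfies \eqref{km}.

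\emph{Case 2: $\inf_m\eta_m>0$.} By Assumption~\ref{A2}, $\sqrt\ell$ decreases at a rate bounded below along unit-speed steepest descent, so $\ell$ has a zero $F_*$. By Assumption~\ref{A1}, the convex cone generated by the range of $\Phi$ lies in no half-space, so it is $\R^n$. Write each signed coordinate vector as a finite sum of values of $\Phi$. By homogeneity, there is then a fixed $N$ such that every $v\in\R^n$ equals $\sum_{j\le N}\Phi(z_j)$ with $|z_j|\le C|v|^{1/p}$.

Apply this to $v=F_*-\frac1m\sum_{j>N}\Phi(\theta_j(0))$, which is bounded. Replace the first $N$ initial neurons by $m^{1/p}z_j$. The resulting network $\theta^*$ has zero loss, and $\|\theta^*-\theta(0)\|^2=O(m^{2/p-1})\to0$. Comparison with $\theta^*$ in \eqref{igd} gives \eqref{km} with $k_m=1$.

\emph{Conclusion.} By \eqref{km}, Lemma~\ref{local} applies at $k_m$ for large $m$, and $\sum_{k\ge0}\|\Delta_k\|\to0$. Thus the iterates converge and all lie in the ball of \eqref{PL}. Lemma~\ref{step} gives
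\[
L(k)-L(k+1)\ge\frac\eta2\|\nabla L(\theta(k+1))\|^2\ge\frac{\eta c_0}2L(k+1),
\]
which is \eqref{rate}. For large $m$, $k\eta_m\ge\eps$ implies $k\ge k_m$, and hence $L(k)\le\eps$. All conclusions therefore hold for large $m$ along the subsequence, a contradiction.
\end{proof}

\subsection{Proof of Corollary~\ref{flow}}
\begin{proof}
We may assume $\eps<\delta_0/4$. Fix $m\ge m_0$ large enough for \eqref{PL}, and let $\eta\to0$. The interpolated IGD curves are bounded and equicontinuous. Every limit solves $\dot\theta=-\nabla L(\theta)$, whose solution is unique because $L$ is $C^2$. The bounds \eqref{rate} and \eqref{fast} pass to the limit, since length is lower semicontinuous.

Next choose $t$ with $4\sqrt{L(\theta(t))/c_0}<\delta_0/4$. For small $\eta$, explicit gradient descent follows the flow closely up to time $t$. For small $\eta$ it also satisfies $L(k)-L(k+1)\ge\frac\eta2\|\nabla L(\theta(k))\|^2$ whenever $\theta(k)$ is in the ball of \eqref{PL}. There,
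\[
\|\Delta_k\|\le\frac4{\sqrt{c_0}}\big(\sqrt{L(k)}-\sqrt{L(k+1)}\big),\qquad L(k+1)\le\Big(1-\frac{\eta c_0}2\Big)L(k).
\]
The first inequality keeps the iterates in the ball after time $t$, and the second gives the linear rate.
\end{proof}

\end{document}
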